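# Calibrating Acceptance Regions for Many Classes from a Few Labels per Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued classifier reports every class whose acceptance region contains the observation, and flags an anomaly if there is none. When the class proportions may change at test time, such classifiers are usually calibrated class by class. For error rate $\gamma$, this takes about $1/\gamma$ labels per class. We determine what is possible with $n\ll1/\gamma$ labels per class and unlabeled test data.

Suppose an oracle can threshold given scores so as to miss each of $K$ classes with probability at most $\varepsilon$ while returning $A$ labels on average. Consider all procedures whose overall error rate is at most $\gamma$ for every choice of class distributions, class proportions and anomaly distribution. Their minimax expected set size is governed by
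$$\min\Big\{K,\ A(A+K\varepsilon^n)\Big(\frac r{n\gamma}\Big)^r\Big\},\qquad r=\Big\lceil\frac{\log A}{\log(\gamma/\varepsilon)}\Big\rceil,$$
when $r\le n$, and is of order $K$ otherwise. The upper and lower bounds match up to universal rescalings of the parameters, apart from a logarithmic factor in $n\gamma$ when $r\ge2$ and $n$ is unbounded. The upper bound is attained by a rank procedure with no tuning parameter. For accurate scores, one label per class gives a set size that does not depend on $K$. Without the unlabeled data, nearly all $K$ labels must be returned.

## 1 Introduction

Set-valued classifiers express uncertainty by returning several labels. Their efficiency is measured by the *ambiguity*, the expected number of labels returned (Dümbgen et al., 2008; Lei, 2014; Sadinle et al., 2019). Guan and Tibshirani (2022) and Wang and Qiao (2022) allowed the test population to have different class proportions and to contain new classes. Both used unlabeled test data to reduce the ambiguity. The Generalized Prediction Set (GPS) method of Wang and Qiao was designed for problems with many classes.

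Such problems seldom have many labels per class. A gallery of identities or a reference library of species may hold only two or three examples of each. Yet the ambiguity bound for GPS requires of order $1/\gamma^2$ labels per class, and class-wise conformal calibration (Vovk, 2012) requires about $1/\gamma$. Pooling the classes gives enough labels in total, but its guarantee fails when the proportions change. The proportions need not even be identifiable, because classes may overlap and anomalies may imitate them.

This article asks how small the prediction sets can be in this regime, and makes three contributions. First, we give a procedure, *rank inflation*, that controls the overall error rate in finite samples with as little as one label per class. It assumes nothing about the proportions, the anomalies or the quality of the scores. Second, we bound its ambiguity and its anomaly detection rate. The ambiguity bound is free of $K$ once $K\varepsilon^n\le A$. Third, we prove a corresponding lower bound for every valid procedure. The answer is a staircase: the cost of having few labels is an integer power of $1/(n\gamma)$, and the power increases each time $A$ passes a power of $\gamma/\varepsilon$.

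Section 2 sets up the problem and reviews earlier work. Section 3 describes the procedure, and Section 4 states the theorems. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Set-valued classification with anomalies

An *instance* consists of class distributions $P_1,\dots,P_K$, an anomaly distribution $P_0$, and test proportions $\pi_0,\dots,\pi_K$. A test pair $(X,Y)$ has $\mathbb P(Y=k)=\pi_k$ and $X\mid Y=k\sim P_k$. Write $Q=\sum_{k=0}^K\pi_kP_k$ for the law of $X$. We observe $n$ labeled points from each $P_k$, $k\in[K]$, and unlabeled points $X_1,\dots,X_m$ from $Q$. These observations and $(X,Y)$ are independent.

A procedure, possibly randomized, outputs acceptance regions $\widehat{\mathcal C}_k$ and the classifier $\hat\phi(x)=\{k:x\in\widehat{\mathcal C}_k\}$. An empty set flags an anomaly. We call the procedure *valid* if
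$$\mathbb P\big(Y\ne0,\ Y\notin\hat\phi(X)\big)\le\gamma\quad\text{for every instance.}\tag{1}$$
Without anomalies, this is marginal coverage under arbitrary label shift. It also bounds the probability of a false anomaly alarm.

We are given real-valued scores $s_1,\dots,s_K$, where a small $s_k(x)$ means that $x$ resembles class $k$. They may come from a pretrained model or from separate data. Put
$$G_k(z)=Q(s_k\le z),\qquad z_k=\inf\{z:P_k(s_k\le z)\ge1-\varepsilon\},\qquad a_k=G_k(z_k).$$
The *oracle ambiguity* is $\mathcal A_\varepsilon=\sum_ka_k$. It is the value of the population problem of Wang and Qiao (2022) at level $\varepsilon$, restricted to sublevel sets of the scores. The thresholds $z_k$ are unknown and may differ arbitrarily between classes.

### 2.2 Calibration under label shift

Weighted conformal prediction achieves marginal coverage when the proportions are known (Tibshirani et al., 2019; Podkopaev and Ramdas, 2021). The proportions can be estimated by inverting a confusion matrix (Lipton et al., 2018). Si et al. (2024) and Li et al. (2026) obtain finite-sample coverage from confidence regions for the resulting weights.

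Other work addresses scarce labels. Ding et al. (2023) cluster the classes and Xie et al. (2025) treat rare and unseen labels, both for exchangeable data. Fisch et al. (2021) borrow information from exchangeable auxiliary tasks. Han et al. (2026) determine how many labels are needed to recover every class-specific quantile. We know of no earlier bound on the ambiguity under (1) that is free of $K$ for fixed $n$, and of no minimax theory for this regime.

Requirement (1) is weaker than the class-specific guarantee $\mathbb P(Y\notin\hat\phi(X)\mid Y=k)\le\gamma$. The following elementary fact shows that both this weakening and the unlabeled data are necessary.

**Proposition 1.** *Suppose that a procedure either has the class-specific guarantee on every instance, or satisfies (1) without using unlabeled data. Then on every instance its ambiguity is at least $K\{1-e(n+1)\gamma\}$, and its anomaly detection rate is at most $e(n+1)\gamma$.*

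The factor $e$ also arises in Vovk's (2025) comparison of conformal predictors with general predictors for i.i.d. data.

## 3 Methodology

### 3.1 Overview of methodology

Order the unlabeled points by how much they resemble class $k$, and locate the labeled points of class $k$ in that order. Since $\pi_kP_k\le Q$, a labeled point is unlikely to have relative rank much below $\pi_k$. (The same inequality underlies the mixture proportion bounds of Blanchard et al., 2010.) Even one labeled point thus gives a rough upper estimate of how much its class matters.

We accept for class $k$ all points whose rank is at most about $L$ times this estimate. No single class has enough labels to choose the inflation factor $L$, so one factor is chosen from all the classes together.

### 3.2 Ranks and class scales

Assume $n\gamma\le1$ and $m\ge1$. Let $\ell=4\log(20K/\gamma)$ and $N_k(z)=\#\{j:s_k(X_j)\le z\}$. The *rank* of $x$ for class $k$ is
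$$u_k(x)=\min\Big\{1,\ \frac{2\{\ell+N_k(s_k(x))\}}m\Big\}.$$
Let $V_{k1}\ge\dots\ge V_{kn}$ be the values of $u_k$ at the labeled points of class $k$. Define
$$b_k=\min_{i\in[n]}\frac ni\,V_{k,n+1-i},\qquad B_k(u)=\#\{j:V_{kj}\ge u\}.$$
The scale $b_k$ is the statistic of Simes (1986). It stays small even if only one labeled point is typical of its class.

### 3.3 Choosing the inflation factor

For $r\in[n]$ and $L>0$, let
$$T_{kr}(L)=\sum_{j=r}^n\min\Big\{b_k,\ \frac{r^2V_{kj}}{j^2L}\Big\},\qquad \tau_r=\frac18\Big(\frac{n\gamma}{8r}\Big)^r.$$
Roughly, $T_{kr}(L)$ charges class $k$ its scale $b_k$ when at least $r$ of its labeled points lie beyond rank $Lb_k$. It is continuous and nonincreasing in $L$. Since $\sum_{j\ge r}r^2/j^2\le2r$, we have $T_{kr}(L)\le2r/L$. The procedure is
$$\hat L=\min\Big\{L>0:\ \sum_{k=1}^KT_{kr}(L)+\frac{2r}L\le\tau_r\ \text{ for some }r\in[n]\Big\},\tag{2}$$
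$$\widehat{\mathcal C}_k=\Big\{x:\ u_k(x)\le2\hat L\,b_k\big[1+B_k(u_k(x))\big]^2\Big\}.\tag{3}$$

The term $2r/L$ allows for one omitted class, much as the correction in conformal risk control allows for one omitted observation (Angelopoulos et al., 2024). Each $\widehat{\mathcal C}_k$ is a sublevel set of $s_k$. Apart from the one-dimensional search in (2), the computation is parallel over the classes.

## 4 Statistical learning theory

Throughout, $c$ and $C$ denote positive universal constants. We begin with the error rate.

**Theorem 2.** *If $n\gamma\le1$, rank inflation satisfies (1), for all $K$, $m$ and scores.*

The next theorem compares the procedure with the oracle. The procedure does not know $A$, $\varepsilon$ or $r$.

**Theorem 3.** *Let $n\gamma\le1$, $A\ge1$ and $m\ge K\ell/A$. Suppose that $\mathcal A_\varepsilon\le A$, and that $A(C\varepsilon)^r\le\gamma^r$ for some $r\in[n]$. Put $\bar L=(A+K\varepsilon^n)\{Cr/(n\gamma)\}^r$. Then*

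*(a) $\mathbb E|\hat\phi(X)|\le A\bar L$;*

*(b) with $\bar a=\max\{a_1,\dots,a_K,A/K\}$ and an independent anomaly $X_0\sim P_0$, for every $w>0$,*
$$\mathbb P\big(\hat\phi(X_0)\ne\emptyset\big)\le\mathbb P\Big(\min_kG_k(s_k(X_0))\le w\Big)+\frac{n^3\bar a\bar L}w+K\varepsilon^n+\gamma.$$

By part (b), when $K\varepsilon^n$ is small, an anomaly is detected with high probability if every class ranks it behind a fraction $w\gg n^3\bar a\bar L$ of the test population. When the oracle regions have comparable masses, $\bar a$ is of order $A/K$.

Our main theorem shows that part (a) is essentially unimprovable. Identify an observation with its score vector, so that $x\in\mathbb R^K$ and $s_k(x)=x_k$. Define the minimax ambiguity
$$\mathcal R=\inf_{\hat\phi\text{ valid}}\ \sup_{\text{instances with }\mathcal A_\varepsilon\le A}\ \mathbb E|\hat\phi(X)|.$$
Validity is still required on all instances. Let $r(\varepsilon)$ be the least integer $r\ge1$ with $A\varepsilon^r\le\gamma^r$, or $\infty$ if there is none. Put
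$$\Phi(\varepsilon,x)=\begin{cases}\min\{K,\ A(A+K\varepsilon^n)(r/x)^r\}&\text{if }r=r(\varepsilon)\le n,\\ K&\text{otherwise.}\end{cases}$$

**Theorem 4.** *Let $n\gamma\le2^{-16}$, $0\le\varepsilon\le\gamma$, $2\le A\le K/2$ and $m\ge K\ell/A$. Then*
$$c\,\Phi(\varepsilon/C,\ C\kappa n\gamma)\ \le\ \mathcal R\ \le\ \Phi(C\varepsilon,\ n\gamma/C).$$
*Here, with $r=r(\varepsilon/C)$, we set $\kappa=\min\{n/r,\ 1+r^{-1}\log_2(A+K\varepsilon^n)\}$ if $2\le r\le n$, and $\kappa=1$ otherwise. The lower bound holds even if $Q$ is known and validity is required only on instances without anomalies.*

The factor $\kappa$ is bounded whenever $n$ or $A+K\varepsilon^n$ is bounded. For accurate scores, meaning $\varepsilon\le\gamma/(CA)$ and $K\varepsilon^n\le A$, the theorem gives
$$\mathcal R\asymp\min\Big\{K,\ \frac{A^2}{n\gamma}\Big\}\tag{4}$$
with universal constants. Labels and set size are then exchanged at a fixed rate: halving the number of labels doubles the order of the ambiguity.

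The integer $r$ has a simple meaning. A test point is compatible with about $A$ classes, and the data need not reveal which of them are present. Harmless classes produce $r$ stray labeled points at a total rate of about $A\binom nr\varepsilon^r$. Classes that endanger coverage do so at a rate of about $\binom nr\gamma^r$. Coverage can be verified only from coincidences of an order $r$ at which the second rate dominates. If there is no such $r\le n$, a constant fraction of all labels must be returned.

## 5 Examples

**Example 1 (one label per class).** For $n=1$, write $V_k$ for the rank of the labeled point of class $k$. The procedure reduces to
$$\hat\phi(x)=\Big\{k:\ u_k(x)\le\frac{128}\gamma\Big(2+\sum_lV_l\Big)V_k\Big\}.$$
For $\varepsilon\le\gamma/(CA)$, it attains the minimax order $\min\{K,A(A+K\varepsilon)/\gamma\}$.

**Example 2 (two labels and a metric).** Suppose that no class-specific scores are available. Let $s_k$ be the distance to one labeled point of class $k$, and calibrate with a second. Validity holds in any separable metric space. Now suppose that each $P_k$ is supported in a ball, and that the concentric balls of three times the radii have $Q$-masses summing to at most $A$, where $A\ge1$. The triangle inequality gives $\mathcal A_0\le A$. For $m\ge K\ell/A$, the ambiguity is therefore $O(A^2/\gamma)$, whatever the dimension and the number of classes.

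**Example 3 (a jump).** Let $n=3$, $\gamma=K^{-0.1}$, $\varepsilon=K^{-0.35}$ and $A=K^a$, with $K\to\infty$. Then $\mathcal R\asymp K^{2a+0.1}$ for $0<a<1/4$, and $\mathcal R\asymp K^{2a+0.2}$ for $1/4<a\le2/5$. The minimax exponent is discontinuous at $a=1/4$.

## 6 Conclusion

Unlabeled test data allow many classes to share the work of calibration, even when their proportions cannot be estimated. We have determined the resulting ambiguity when no class has enough labels to be calibrated alone.

The results are theoretical. The constants are large and have not been optimized, and the scores are taken as given. It remains open to determine the exact role of the factor $\kappa$ and the smallest sufficient unlabeled sample size.

## Appendix: Proofs

We use three standard facts.

- **Chernoff bounds.** Let $S$ be a sum of independent $[0,1]$-valued variables. Then $\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$, and $\mathbb P(S>2\mu)\le e^{-\mu/3}$ for any $\mu\ge\mathbb ES$.
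- **Binomial median** (Kaas and Buhrman, 1980). We have $\mathbb P\{\mathrm{Bin}(n,p)\ge\lfloor np\rfloor\}\ge1/2$.
- **Harris's inequality** (Harris, 1960). Bounded, coordinatewise nondecreasing functions of independent real variables have nonnegative covariance.

**Proof of Proposition 1.** Fix an instance and a class $k$. Let $\nu$ be either $Q$ or $P_0$. Replace $P_k$ by $(1-\theta)P_k+\theta\nu$, where $\theta=1/(n+1)$. With probability $\theta(1-\theta)^n\ge1/\{e(n+1)\}$, all labeled points of class $k$ come from the first component and a test point of class $k$ comes from the second.

If the procedure ignores unlabeled data, set $\pi_k=1$. Then (1) gives
$$\mathbb P\{k\notin\hat\phi(X')\}\le e(n+1)\gamma,$$
where $X'\sim\nu$ and $\hat\phi$ is trained on the original instance.

In the class-specific case, set $\pi_k=\xi$ and $\pi_0=1-\xi$, and let the anomalies follow the original $Q$. All unlabeled points are anomalies with probability $(1-\xi)^m$, so the same inequality follows as $\xi\to0$.

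Summing over $k$ with $\nu=Q$ proves the first claim. Taking $\nu=P_0$ proves the second. ∎

### A.1 Validity

**Lemma 1.** *Let $\mathcal E_k$ be the event that $G_k(s_k(x))\le u_k(x)$ for all $x$. Then $\mathbb P(\mathcal E_k^c)\le\gamma/(4K)$. On $\mathcal E_k$, for every $v\ge0$,*
$$\pi_kP_k(u_k\le v)\le Q(u_k\le v)\le v.$$

*Proof.* By the quantile transform, we may write $N_k(z)=\#\{j:\xi_j\le G_k(z)\}$ with $\xi_j$ independent and uniform on $[0,1]$. If $\mathcal E_k$ fails, there is an integer $i\ge0$ such that $w_i=2(\ell+i)/m<1$ and at most $i$ of the $\xi_j$ lie in $[0,w_i]$. By the Chernoff bound, this has probability at most
$$\sum_{i\ge0}e^{-(\ell+i)/4}\le5e^{-\ell/4}=\gamma/(4K).$$
The second claim follows from $\pi_kP_k\le Q$ and $Q\{G_k(s_k)\le v\}\le v$. ∎

The next lemma bounds the error contributed by one class, which involves its unknown proportion, through the expectation of an observable statistic.

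**Lemma 2.** *Let $U,U_1,\dots,U_n$ be i.i.d. in $(0,1]$, and suppose $\pi\,\mathbb P(U\le v)\le v$ for all $v\ge0$. Form $V_j$, $b$, $B$ and $T_r$ from $U_1,\dots,U_n$ as in Section 3. For $L\ge1$, $r\in[n]$ and $0<\lambda\le1/n$,*
$$\pi\,\mathbb P\big\{U>2Lb[1+B(U)]^2\big\}\le\lambda\pi+16\lambda\Big(\frac r{n\lambda}\Big)^r\,\mathbb ET_r(L).$$

*Proof.* We may assume $\pi>0$.

*Step 1: the scale is rarely too small.* We adapt the leave-one-out argument commonly used for the procedure of Benjamini and Hochberg (1995). Fix $u>0$ and put $\beta=u/\{2L[1+B(u)]^2\}$, so that $\beta<u$. Let $I$ be the largest $i\in\{0,\dots,n\}$ such that at least $i$ sample points are at most $i\beta/n$. Then $b\le\beta$ if and only if $I\ge1$. In that case exactly $I$ sample points are at most $I\beta/n$, and replacing any one of them by $0$ changes neither $\beta$ nor $I$.

Let $\beta^{(i)}$ and $I^{(i)}\ge1$ be the values obtained when $U_i$ is replaced by $0$. They are independent of $U_i$, and
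$$\mathbf 1\{b\le\beta\}\le\sum_{i=1}^n\frac{\mathbf 1\{U_i\le I^{(i)}\beta^{(i)}/n\}}{I^{(i)}}.$$
Taking expectations gives $\pi\,\mathbb P(b\le\beta)\le\mathbb E\beta^{(1)}$. The same argument with a constant in place of $\beta$ gives
$$\pi\,\mathbb P(b\le v)\le v.\tag{5}$$

Let $\theta(u)=\mathbb P(U\ge u)$. For $B'\sim\mathrm{Bin}(n-1,\theta)$,
$$\mathbb E\frac1{(1+B')^2}\le\mathbb E\frac2{(B'+1)(B'+2)}\le\frac2{n(n+1)\theta^2}.$$
Hence $\mathbb E\beta^{(1)}\le f(u):=u/[L\max\{1,n\theta(u)\}^2]$. The left side of the lemma is therefore at most
$$\mathbb E\min\{\pi,f(U)\}=\int_0^\pi p(v)\,dv,\qquad\text{where }p(v)=\mathbb P\{f(U)>v\}.\tag{6}$$

*Step 2: a heavy tail is visible in the sample.* Let
$$h(v)=\#\{j\in\{r,\dots,n\}:V_j>(j/r)^2Lv\},$$
so that $T_r(L)=\int_0^bh(v)\,dv$. Put $\Lambda=\lambda\{r/(n\lambda)\}^r$, and note that $\Lambda\ge r/n$. We claim that
$$p(v)\le\lambda+4\Lambda\,\mathbb Eh(v).\tag{7}$$

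Fix $v>0$ with $p=p(v)>\lambda$. Since $f$ is increasing, $\{f>v\}$ is a half-line with some left endpoint $u_0$. Put $y=Lv\max\{1,np\}^2$. If the half-line is closed, then $\theta(u_0)=p$, so $u_0>y$. If it is open, then $\theta(u)\to p$ as $u\downarrow u_0$, so $u_0\ge y$. In both cases $\mathbb P(U>y)\ge p$. Consequently,
$$\mathbb P\{V_j>(j/r)^2Lv\}\ge\mathbb P\{\mathrm{Bin}(n,p)\ge j\}\qquad\text{for }r\le j\le\max\{r,np\}.$$

If $np\ge r$, the median bound gives $\mathbb Eh(v)\ge(\lfloor np\rfloor-r+1)/2\ge np/(4r)$. This implies (7).

If $np<r$, obtain $\mathrm{Bin}(n,p)$ from $\mathrm{Bin}(n,r/n)$ by retaining each success with probability $np/r$. This shows that $\mathbb Eh(v)\ge\frac12(np/r)^r$. Thus $p\le\lambda(p/\lambda)^r\le2\Lambda\,\mathbb Eh(v)$, and (7) holds again.

*Step 3: replacing $\pi$ by $b$.* The function $h$ is nonincreasing in $v$. By (5), $\mathbb P(b>v)\ge1/2$ for $v\le\pi/2$. Both $b$ and $h(v)$ are nondecreasing in every $U_i$, so Harris's inequality gives
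$$\int_0^\pi\mathbb Eh(v)\,dv\le4\int_0^{\pi/2}\mathbb P(b>v)\,\mathbb Eh(v)\,dv\le4\int_0^\infty\mathbb E\big[\mathbf 1\{b>v\}h(v)\big]dv=4\,\mathbb ET_r(L).$$
Combining this with (6) and (7) proves the lemma. ∎

**Proof of Theorem 2.** Condition on an unlabeled sample for which all the $\mathcal E_k$ hold. The remaining samples have probability at most $\gamma/4$. Define the inflation factors that omit class $k$:
$$L_{kr}=\min\Big\{L>0:\sum_{l\ne k}T_{lr}(L)+\frac{2r}L\le\tau_r\Big\},\qquad L_k=\min_rL_{kr}.$$
They are at least $1$ and are independent of the labeled sample of class $k$. Since $0\le T_{kr}(L)\le2r/L$, we have, for any data,
$$L_k\le\hat L\le2L_k.\tag{8}$$
Moreover, if $k_0$ minimizes $L_{kr}$ over $k$, then
$$\sum_kT_{kr}(L_{kr})\le\sum_{l\ne k_0}T_{lr}(L_{k_0r})+\frac{2r}{L_{k_0r}}\le\tau_r.\tag{9}$$

By (8), replacing $\hat L$ by $L_k$ can only shrink $\widehat{\mathcal C}_k$. Condition on the other classes, and apply Lemma 2 with $\lambda=\gamma/4$, $L=L_k$, and an index $r$ attaining $L_k$. Bound the resulting term by the sum over all $r$. Summing over $k$ and using (9), the conditional error probability is at most
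$$\lambda+16\lambda\sum_{r=1}^n\Big(\frac r{n\lambda}\Big)^r\,\mathbb E\sum_kT_{kr}(L_{kr})\le\lambda+2\lambda\sum_{r\ge1}2^{-r}=\frac{3\gamma}4.$$
Adding $\gamma/4$ gives (1). ∎

### A.2 Ambiguity and detection

**Proof of Theorem 3.** The hypotheses imply $n\varepsilon\le1$. Let $\tilde a_k=2\{\ell+N_k(z_k)\}/m$, and let $\mathcal E_0$ be the event that $\sum_k\tilde a_k\le6A$.

The variable $K^{-1}\sum_kN_k(z_k)$ is a sum of $m$ independent $[0,1]$-valued variables. Its mean is at most $mA/K$, and $mA/K\ge\ell$. The Chernoff bound gives $\mathbb P(\mathcal E_0^c)\le e^{-\ell/3}\le\gamma/(20K)$. Condition for now on an unlabeled sample in $\mathcal E_0$.

*The inflation factor.* Let $M_k$ be the number of labeled points of class $k$ with $s_k>z_k$. The $M_k$ are independent binomials with success probabilities at most $\varepsilon$, and $V_{kj}\le\tilde a_k$ for $j>M_k$. If $M_k<n$, then
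$$b_k\le\frac{n\tilde a_k}{n-M_k}\le(1+M_k)\tilde a_k.\tag{10}$$
Split the sum defining $T_{kr}$ at $j=M_k$, and use $(M_k-r+1)_+\le\binom{M_k}r$. This gives
$$T_{kr}(L)\le\frac{2r}L\big(\tilde a_k+\mathbf 1\{M_k=n\}\big)+W_k(L),\qquad W_k(L)=\min\Big\{\frac{2r}L,\ \tilde a_k(1+M_k)\binom{M_k}r\Big\}.$$
We have $\mathbb E\big[(1+M_k)\binom{M_k}r\big]\le\binom nr\varepsilon^r(r+1+n\varepsilon)$. Therefore
$$\sum_k\mathbb EW_k(L)\le6A(r+2)\Big(\frac{en\varepsilon}r\Big)^r\le\frac{\tau_r}4.$$
The last step uses $A(C\varepsilon)^r\le\gamma^r$ with $C\ge2^{14}$. By the Chernoff bound, $\sum_kW_k(L)>\tau_r/2$ has probability at most $e^{-\tau_rL/(24r)}$.

Outside that event, $\hat L\le L$ as soon as $L\ge4r(6A+1+\#\{k:M_k=n\})/\tau_r$. Integrating over $L$ yields
$$\mathbb E\hat L\le\frac{r(24A+4K\varepsilon^n+28)}{\tau_r}.\tag{11}$$

*The regions.* If $u_k(x)>\tilde a_k$, then $B_k(u_k(x))\le M_k$. So for $M_k<n$, (10) gives
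$$\widehat{\mathcal C}_k\subseteq\big\{u_k\le2\hat L\,\tilde a_k(1+M_k)^3\big\}.\tag{12}$$
All factorial moments of $M_k$ are at most $1$, so $\mathbb E(1+M_k)^3\le15$. By (8) and the independence of $L_k$ and $M_k$, we get $\mathbb E[\hat L(1+M_k)^3]\le30\,\mathbb E\hat L$.

Now remove the conditioning. On $\mathcal E_0\cap\mathcal E_k\cap\{M_k<n\}$, bound $Q(\widehat{\mathcal C}_k)$ by Lemma 1 and (12). Elsewhere bound it by $1$. Then
$$\mathbb E|\hat\phi(X)|=\sum_k\mathbb EQ(\widehat{\mathcal C}_k)\le1+K\varepsilon^n+360A\,\mathbb E[\hat L\mathbf 1_{\mathcal E_0}].$$
With (11), this proves (a) for a large enough $C$.

For (b), note that $m\bar a\ge\ell$. The Chernoff bound and a union bound give $\max_k\tilde a_k\le6\bar a$ except with probability $\gamma/20$. Hence, except with probability $\gamma+K\varepsilon^n$, this inequality holds, all of $\mathcal E_0,\dots,\mathcal E_K$ hold, and every $M_k<n$. In that case (12) shows that $\hat\phi(x)\ne\emptyset$ implies $\min_kG_k(s_k(x))\le12n^3\bar a\hat L$. Markov's inequality and (11) complete the proof. ∎

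### A.3 The lower bound

We use two priors with matching moments, a method developed by Lepski et al. (1999) and Cai and Low (2011); see Tian et al. (2017) for populations of binomial parameters. Here one prior forces large sets through validity. The other has small oracle ambiguity and generates nearly the same data.

All signed measures below have finite support, and $\|\sigma\|$ is the sum of the absolute weights. Define
$$\Delta(\sigma,\lambda)=\sup_{\psi:\{0,\dots,n\}\to[0,1]}\Big|\int\mathbb E\psi(\mathrm{Bin}(n,\theta))\,d(\sigma-\delta_\lambda)(\theta)\Big|.$$

**Lemma 3.** *(a) Let $0<\varepsilon\le y$ and $d\ge1$. There is a signed measure on $[0,\varepsilon]$, of norm at most $(2ey/\varepsilon)^d$, that agrees with $\delta_y$ on polynomials of degree at most $d$.*

*(b) Let $2\le r\le t\le n$ be integers and let $0<\varepsilon<\lambda$. Suppose $\eta=(360\,n\lambda t/r^2)^r\le1$. There are signed measures $\sigma_1$ on $[0,\varepsilon]$ and $\sigma_2$ on $[0,1]$, whose sum $\sigma$ has total mass one, such that*
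$$\|\sigma_1\|\le(2e\lambda/\varepsilon)^{r-1},\qquad\|\sigma_2\|\le\eta,\qquad\Delta(\sigma,\lambda)\le3\eta\,2^{-t}\,\mathbf 1\{t<n\}.$$

*Proof.* (a) Use the Lagrange interpolation weights at $y$ for the nodes $i\varepsilon/d$, $0\le i\le d$. Their absolute sum is at most
$$\Big(\frac{yd}\varepsilon\Big)^d\sum_{i=0}^d\frac1{i!\,(d-i)!}=\frac{(2yd/\varepsilon)^d}{d!}\le\Big(\frac{2ey}\varepsilon\Big)^d.$$

(b) Take the $t+1$ nodes
$$x_i=\frac{i\varepsilon}{r-1}\quad(0\le i<r),\qquad y_j=\frac{j^2}{12nt}\quad(r\le j\le t).$$
Since $\eta=(30\lambda/y_r)^r\le1$, we have $\lambda<y_r$. Let $\sigma$ consist of the Lagrange weights at $\lambda$, with $\sigma_1$ on the $x_i$ and $\sigma_2$ on the $y_j$. It agrees with $\delta_\lambda$ on polynomials of degree at most $t$.

The weight at $x_i$ is the weight in (a), for $d=r-1$ and $y=\lambda$, multiplied by $\prod_j(y_j-\lambda)/(y_j-x_i)\in[0,1]$. This gives the bound on $\|\sigma_1\|$.

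For $\sigma_2$, we use the identity
$$\prod_{1\le l\le t,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le2.$$
The absolute weight at $y_j$ is therefore at most
$$\Big(\frac\lambda{y_j}\Big)^r\prod_{r\le l\le t,\ l\ne j}\frac{l^2}{|l^2-j^2|}\le\Big(\frac\lambda{y_j}\Big)^r\frac{2j^{2(r-1)}}{\{(r-1)!\}^2}=\frac{2(12n\lambda t)^r}{j^2\{(r-1)!\}^2}.$$
Summing over $j\ge r\ge2$ and using $(r-1)!\ge2\{r/(2e)\}^r$ gives $\|\sigma_2\|\le\eta$.

Finally, Newton's formula gives $\mathbb E\psi(\mathrm{Bin}(n,\theta))=\sum_{d=0}^n\binom nd\psi_d\theta^d$. Here $\psi_d$ is the $d$th forward difference of $\psi$ at $0$, so $|\psi_d|\le2^d$. Only the terms with $t<d\le n$ contribute to $\Delta$. For such $d$,
$$\Big|\int\theta^d\,d(\sigma-\delta_\lambda)\Big|\le\|\sigma_1\|\varepsilon^d+\lambda^d+\eta y_t^d\le3\eta y_t^d,$$
because each of the first two terms is at most $(2e\lambda)^ry_t^{d-r}\le\eta y_t^d$. Also $\binom nd2^dy_t^d\le(2eny_t/d)^d\le2^{-d}$. Summing over $d>t$ proves the claim. ∎

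**Lemma 4.** *Let $2\le A\le K/2$, $0\le\varepsilon\le\gamma$ and $2^{15}\gamma\le\lambda\le1/(2n)$. Put $H=A+K\{\varepsilon/(2e)\}^n$. Suppose that $\sigma_1$ is a signed measure on $[0,\varepsilon]$, $\sigma_2$ is a signed measure on $[0,1]$, and $\sigma=\sigma_1+\sigma_2$ has total mass one. If for some $0<\eta\le1$,*
$$\|\sigma_1\|\le A,\qquad\|\sigma_2\|\le\eta,\qquad\Delta(\sigma,\lambda)\le3\eta/H,$$
*then $\mathcal R\ge c\min\{K,\ AH\lambda/(\gamma\eta)\}$.*

*Proof.* Put
$$g=\frac{8\gamma}\lambda\le2^{-12},\qquad D=2^{-12}A,\qquad J=\Big\lfloor\min\Big\{\frac K{2A},\ \frac H{2^{13}g\eta}\Big\}\Big\rfloor,\qquad N=\lfloor K/J\rfloor-1.$$
Then $1\le J\le K/4$ and $N\ge K/(2J)\ge A$. It suffices to show that $\mathcal R\ge2^{-11}DJ$.

*Step 1: the instances.* Take $J$ points called *sites*, and let $\mu$ be uniform on them. Attach to each site one *host* class and $N$ *guest* classes. Write $x(k)$ for the site of class $k$. Give every class $k$ a further private point $o_k$. Set $s_k(o_k)=0$, $s_k(x(k))=1$, and $s_k=2$ at all other points. These points have distinct score vectors, so they can be regarded as points of $\mathbb R^K$.

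A host has distribution $\delta_{x(k)}$. A class attached to no site has distribution $\delta_{o_k}$. A guest has parameters $(\alpha,\theta)\in[0,1]^2$ and distribution
$$(1-\alpha)\delta_{o_k}+\alpha\{(1-\theta)\delta_{x(k)}+\theta\mu\}.$$

Every instance below has $Q=\mu$ and $\pi_0=0$. The hosts contribute $1$ in total to $\mathcal A_\varepsilon$, and the unattached classes contribute $0$. A guest contributes $0$ if $\alpha\le\varepsilon$, at most $1/J$ if $\theta\le\varepsilon$, and at most $1$ in any case. Taking $\alpha=0$ for all guests and weight $1/J$ on each host shows that $\mathcal R\ge1-\gamma$. We may therefore assume $DJ\ge1$.

*Step 2: the priors.* If $H\le2A$, let $\nu=\delta_1$. Otherwise let $\nu$ be the measure on $[0,\varepsilon]$ from Lemma 3(a) with $y=1$ and $d=n$; in this case $H\|\nu\|\le2K$. In both cases $g\eta\|\nu\|\le2^{-11}N$.

Define a signed measure on pairs $(\alpha,\theta)$ by
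$$\Sigma=\delta_1\otimes\sigma_1+\nu\otimes\sigma_2.$$
It has total mass one. With $\Sigma^\pm$ its positive and negative parts, set
$$\Pi_0=\frac{D\delta_{(1,0)}+g\Sigma^+}N+\omega\delta_{(0,0)},\qquad\Pi_1=\frac{D\delta_{(1,0)}+g\delta_{(1,\lambda)}+g\Sigma^-}N+\omega\delta_{(0,0)}.$$
The two fractions have the same mass, which is at most $(2D+g\eta\|\nu\|)/N<1$. Choose $\omega$ so that $\Pi_0$ and $\Pi_1$ are probability measures.

In *experiment $i$*, the parameters of the $JN$ guests are drawn independently from $\Pi_i$. The test proportions are chosen as follows.

- In experiment 0, each host has proportion $1/J$.
- In experiment 1, call a guest *marked* if it was drawn from the component $(g/N)\delta_{(1,\lambda)}$. At each site, select the marked guest if there is exactly one, and select the host otherwise. Give selected guests weight $1/(1-\lambda)$ and selected hosts weight $1$, and normalize.

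In both experiments $Q=\mu$. In experiment 1, each selected guest has proportion at least $1/J$.

*Step 3: the experiments are close.* For fixed $\theta$, the probability of any labeled sample of a guest is a polynomial of degree at most $n$ in $\alpha$. So $\Sigma$ and $\delta_1\otimes\sigma$ integrate it to the same value. When $\alpha=1$, the probability of any event has the form $\mathbb E\psi(\mathrm{Bin}(n,\theta))$, by conditioning on the number of draws from the component $\mu$.

The two laws of a guest's sample are thus within total variation distance $(g/N)\Delta(\sigma,\lambda)$. The unlabeled sample and $X$ are i.i.d. from $\mu$ whatever the parameters. Hence the two joint laws of the data and $X$ are within distance
$$Jg\,\Delta(\sigma,\lambda)\le3\cdot2^{-13}<2^{-9}.$$

*Step 4: experiment 0 has small oracle ambiguity.* The components $\delta_{(1,0)}$ and $\delta_1\otimes\sigma_1$ contribute at most $D+gA\le2D$ to the expectation of $\mathcal A_\varepsilon$. The component $\nu\otimes\sigma_2$ contributes at most $Jg\eta\le D$ if $H\le2A$, and contributes $0$ otherwise. By Markov's inequality, $\mathcal A_\varepsilon>A$ has probability at most $3D/(A-1)<2^{-9}$.

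*Step 5: validity forces large sets in experiment 1.* Fix a valid procedure. For a guest $k$, let $F_k$ be the event that all its labeled points equal $x(k)$. Let $O_k$ be the event that no other guest at its site is marked. Then
$$q:=\mathbb P(F_k)\ge D/N,\qquad\mathbb P(O_k)\ge1-g\ge\tfrac12,\qquad\mathbb P(F_k\mid k\text{ marked})\ge(1-\lambda)^n\ge\tfrac12.$$
Let $\zeta_k=\mathbb P\{k\notin\hat\phi(X)\mid F_k,O_k\}$, where $X\sim\mu$ is independent of the data. On $F_k$ the labeled sample of class $k$ is fixed. Conditioning further on $k$ being marked therefore leaves this probability unchanged.

A marked guest is selected on $O_k$, and its distribution dominates $\lambda\mu$. Averaging (1) over experiment 1 gives
$$\gamma\ge\sum_k\frac\lambda J\cdot\frac gN\cdot\frac14\,\zeta_k=\frac{2\gamma}{JN}\sum_k\zeta_k,$$
where the sums run over guests. Thus $\sum_k(1-\zeta_k)\ge JN/2$.

Let $S$ be the number of guests $k$ such that $F_k$ holds and $k\in\hat\phi(X)$. Put $\bar S=qJN$, so that $\bar S\ge DJ\ge1$. Then
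$$\mathbb ES\ge\sum_k\frac q2(1-\zeta_k)\ge\frac{\bar S}4.$$
Also $S\le\sum_k\mathbf 1_{F_k}$, which is binomial with mean $\bar S$, so $\mathbb ES^2\le2\bar S^2$. The Paley–Zygmund inequality gives $\mathbb P(S\ge\bar S/8)\ge2^{-7}$.

*Step 6: conclusion.* The variable $S$ depends only on the data, $X$ and the randomness of the procedure. By Steps 3 and 4, in experiment 0 the event $\{S\ge\bar S/8,\ \mathcal A_\varepsilon\le A\}$ has probability at least $2^{-7}-2\cdot2^{-9}=2^{-8}$. Since $|\hat\phi(X)|\ge S$, some instance with $\mathcal A_\varepsilon\le A$ has ambiguity at least $2^{-11}\bar S\ge2^{-11}DJ$. ∎

**Proof of Theorem 4.** The upper bound follows from Theorems 2 and 3(a), together with $|\hat\phi|\le K$.

For the lower bound, take $C\ge360\cdot2^{15}$ and $r=r(\varepsilon/C)$. Let $H$ be as in Lemma 4, so that
$$A+K(\varepsilon/C)^n\le H\le A+K\varepsilon^n.$$
First apply Lemma 4 with $\lambda=1/(2n)$, $\sigma_1=0$, $\sigma_2=\delta_\lambda$ and $\eta=1$. Whatever the value of $r$, this gives
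$$\mathcal R\ge c\min\{K,\ AH/(2n\gamma)\}.\tag{13}$$
This settles the case $r=1$. In the remaining cases $\varepsilon>0$, and we take $\lambda=2^{15}\gamma$.

Suppose $r>n$. Then $A>(C\gamma/\varepsilon)^n\ge(2e\lambda/\varepsilon)^n$. Take $\sigma_1$ from Lemma 3(a) with $d=n$ and $y=\lambda$, and take $\sigma_2=0$. Then $\Delta(\sigma,\lambda)=0$, so Lemma 4 applies with arbitrarily small $\eta$. It gives $\mathcal R\ge cK$.

Suppose $2\le r\le n$. Minimality of $r$ gives $A\ge(2e\lambda/\varepsilon)^{r-1}$. Let $t=\min\{n,\ r+\lfloor\log_2H\rfloor\}$. Then $r\le t\le\kappa r$, and either $t=n$ or $2^{-t}\le1/H$. Put
$$\eta=\Big(\frac{360\,n\lambda t}{r^2}\Big)^r\le\Big(\frac{C\kappa n\gamma}r\Big)^r.$$
If $\eta\le1$, Lemmas 3(b) and 4 give $\mathcal R\ge c\min\{K,AH/\eta\}$. If $\eta>1$, the same inequality follows from (13). This is the claimed lower bound.

All the instances in Lemma 4 share the same $Q$ and have no anomalies, which proves the last assertion of the theorem. ∎
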